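\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\Reg}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The minimax regret of non-separable rewards,\\ for slates and for every other action set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider bandit problems in which an action is a set of independent arms, the outcomes of the chosen arms are observed, and the reward is an arbitrary known function of these outcomes. For slates with $M$ slots and $K$ choices per slot, Rhuggenaath, Akcay, Zhang and Kaymak obtained regret of order $T^{2/3}$ and asked whether this can be improved. We determine the minimax regret for \emph{every} action set and every horizon, up to universal constants and an additive rounding term that does not depend on $T$. The answer is given by a maximum-entropy problem on the action set. For slates the rounding term is negligible, and the minimax regret is
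\[
\Theta\Big(\min\Big\{T,\ (MK\log K)^{1/3}\,T^{2/3},\ M\sqrt{KT\log K}\Big\}\Big).
\]
This rate is attained with polynomially many calls to an offline solver. With slots of unequal sizes, every exponent of $T$ between $1/2$ and $2/3$ occurs.

\medskip\noindent\textbf{Keywords:} slate bandits, combinatorial semi-bandits, minimax regret.
\end{abstract}

\section{Introduction}
A bandit algorithm pays for its information by spending rounds on actions that may be poor. Some actions are assembled from components, such as a page of recommendations or a vector of reserve prices. There are then too many actions to try one by one, and the price of information depends on how they overlap.

Slate bandits are the basic example. The agent fills each of $M$ slots with one of $K$ base actions, sees an outcome in every slot, and earns a function of these outcomes. Most guarantees need this function to be additive or monotone. Rhuggenaath et al.~\cite{RAZK} dropped such conditions. They noticed that, for independent slots, outcomes from different rounds can be recombined into samples of slates that were never played. Their explore-then-commit algorithm ETC-SLATE has regret $O(T^{2/3}\sqrt{K\log T})$ when $K^M\le T$, and they left open whether a better dependence on $T$ is possible.

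We answer this question by finding the minimax regret. We do so for an arbitrary family of subsets of arms, such as slates, subsets of a given size, paths or matchings. The contributions are the following.
\begin{itemize}
\item We attach to each action set a function $H(\eps)$, the value of an explicit maximum-entropy problem. Apart from a rounding term, the minimax regret is $\Theta(T\eps_T)$, where $T\eps_T^2=H(\eps_T)$. The constants are universal and no logarithmic factor is lost (Theorem~\ref{thm:main}).
\item We evaluate $H$ for slates with arbitrary slot sizes (Corollary~\ref{cor:slates}). For equal sizes, a retuned ETC-SLATE is optimal until $T$ is of order $M^4K\log K$. From then on the optimal regret is $\Theta(M\sqrt{KT\log K})$.
\item For slots of equal size, the lower bound holds already when outcomes have $O(\log(MK))$ bits. The upper bound needs only polynomially many calls to an offline solver (Propositions~\ref{prop:small} and~\ref{prop:oracle}).
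\end{itemize}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} defines the model and the function $H$. Section~\ref{sec:analysis} proves the general result, Section~\ref{sec:slates} applies it to slates, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Literature}\label{sec:lit}
Earlier results differ mainly in what they assume about the reward. It is additive in \cite{KRS,KWAS}, and its expectation is monotone in the means of the arms in \cite{CWY,DVJ}. Chen et al.~\cite{CHL} allow monotone functions of independent outcomes, including the maximum, and Agarwal et al.~\cite{AGNZ} extend this to adaptive probing. With $n$ arms, regret $\widetilde O(\sqrt{nT})$ is now known for strongly monotone problems \cite{HG,ZN}. Harada, Kawase and Sumita~\cite{HKS} replace monotonicity by conditions on level sets, and obtain $\widetilde O(\sqrt{nkT})$ for arbitrary rewards when each arm takes at most $k$ values. These recent bounds cover adaptive probing, which we do not consider. However, they restrict the reward or the outcomes, and they do not give the optimal regret of a given action set. For dependent or adversarial arms there are lower bounds exponential in the size of an action \cite{SJR,HWC}.

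The closest results in form concern feedback graphs. Costly but informative actions lead to regret $T^{2/3}$ there \cite{ACDK}. Koc\'ak and Carpentier~\cite{KC} showed that they matter at short horizons even when the eventual rate is $\sqrt T$. They characterized the adversarial regret of each graph with self-loops up to logarithmic factors, and our distinction between cheap and expensive exploration follows theirs. Chen, He and Zhang~\cite{CHZ} found the exact order $\sqrt{T\sum_i\log(1+m_i)}$ for disjoint, fully observed groups of sizes $m_i$. The stochastic form of their result is the case of our theorem in which every action contains one arm. General bounds through the decision-estimation coefficient \cite{FKQR} leave a gap given by an estimation complexity, such as the logarithm of the number of models. Here that gap is polynomial in $M$ or worse.

Our proofs use several known ideas. Recombination of samples is taken from \cite{RAZK}. Keeping a shortlist in order to avoid a union bound goes back to median elimination \cite{EMM}, and we call MOSS \cite{AB} as a subroutine. The hard instances have Gaussian side observations as in \cite{WGS}, and they are analyzed with truncated likelihood ratios as in signal detection \cite{IS}. To our knowledge, the function $H$, the capped exploration plans of Lemma~\ref{lem:plan}, and the use of these plans inside the lower bound are new.

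\section{Problem formulation}\label{sec:model}
\subsection{Problem definition and notation}
There are $n$ arms. The action set $\B$ is a finite family of nonempty subsets of the arms, with $|\B|\ge2$, and every arm belongs to some action. The same subset may occur several times. Let $d$ be the largest size of an action, and let $\tau$ be the least number of actions that together contain all arms.

\begin{assumption}
In each round, arm $i$ has an outcome $Y_i\in[0,1]$ with unknown distribution $D_i$. Outcomes are mutually independent across arms and rounds.
\end{assumption}
\begin{assumption}
Each action $b$ has a known Borel reward function $f_b:[0,1]^b\to[0,1]$.
\end{assumption}

In round $t=1,\dots,T$ the agent chooses $b_t\in\B$, observes $(Y_i)_{i\in b_t}$, and earns $f_{b_t}((Y_i)_{i\in b_t})$. Write $\mu(b)$ for the expected reward of $b$ and $\mu^*=\max_b\mu(b)$. The regret and the minimax regret are
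\[
\Reg_T=\E\sum_{t=1}^T\big(\mu^*-\mu(b_t)\big),\qquad
\Reg_T^*(\B)=\sup_{f}\ \inf_{\text{algorithm}}\ \sup_{D}\ \Reg_T .
\]

In the slate problem of \cite{RAZK}, the arms are partitioned into slots, $\B$ consists of all sets with one arm from each slot, and a single function $f$ of the slot-level outcomes serves for all slates. Our lower bounds respect this last restriction. Logarithms are natural unless a base is shown. The constants in $O$, $\Omega$ and $\asymp$ are universal unless stated otherwise.

\subsection{The exploration entropy}
Consider numbers $z_{b,i}\ge0$, indexed by $b\in\B$ and $i\in b$, and put
\[
z_b=\sum_{i\in b}z_{b,i},\qquad y_i=\sum_{b\ni i}z_{b,i},\qquad y(a)=\sum_{i\in a}y_i\quad(a\in\B).
\]
For $\eps\in(0,1]$, call $z$ an \emph{$\eps$-weighting} if
\[
y(a)\le1\ \text{ whenever } z_a>0,\qquad\text{and}\qquad y(a)\le1/\eps\ \text{ for all }a\in\B .
\]
Then $z_b\le1$ and $y_i\le1$ for all $b$ and $i$. With $h(t)=t\log(e/t)$ and $h(0)=0$, the \emph{exploration entropy} of $\B$ is
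\begin{equation}
H(\eps)=\max\Big\{\sum_{b\in\B}h(z_b):\ z\text{ is an $\eps$-weighting}\Big\}.
\end{equation}
Informally, the actions with $z_b>0$ are the candidates for the optimum, and $z_{b,i}$ is the share of the evidence about $b$ that arm $i$ carries. Playing a candidate costs about $\eps$ and playing another action costs about $1$. The constraints bound the evidence obtained per unit of cost.

The maximum exists by compactness. Taking a single $z_{b,i}=1$ shows that $H\ge1$. Clearly $H$ is nonincreasing. Since $h(\lambda t)\ge\lambda h(t)$ for $\lambda\in[0,1]$, scaling a weighting shows that $\eps H(\eps)$ is nondecreasing. Hence $H$ is continuous. For $T\ge H(1)$, let $\eps_T\in(0,1]$ be the unique solution of
\begin{equation}
T\eps_T^2=H(\eps_T).
\end{equation}
For $T<H(1)$, let $\eps_T=1$. In both cases $T\eps_T^2\le H(\eps_T)$, and
\begin{equation}\label{eq:var}
T\eps_T\asymp\min\Big\{T,\ \min_{0<\eps\le1}\big(\eps T+H(\eps)/\eps\big)\Big\}.
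\end{equation}

\begin{example}
If $\B$ consists of $m_i$ copies of $\{i\}$ for each $i$, then $H(\eps)=\sum_i(1+\log m_i)$. This includes multi-armed bandits and prediction with experts. If $\B$ consists of the $n$ singletons and the set of all arms, then $H(\eps)\asymp\eps^{-1}\log(en\eps)$ for $\eps\ge1/n$.
\end{example}

\section{Algorithms and Analysis}\label{sec:analysis}
\subsection{The PLAN-AND-PRUNE algorithm}
Fix $\eps\in(0,1]$ and write $H=H(\eps)$. For $x,x'\in[0,\infty)^\B$ put
\[
N_i=\sum_{a\ni i}(x_a+x'_a),\qquad u_b=\min_{i\in b}N_i,
\]
and let $\|x\|$ be the sum of the entries of $x$. If each action $a$ is played $m(x_a+x'_a)$ times, recombination gives $mu_b$ independent samples of the reward of $b$. The vector $x$ will describe plays of actions that still look good, and $x'$ plays that may cost full regret. Some poor actions will look good by chance. To limit the harm they do, we require $x_a\le1$.

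\begin{lemma}\label{lem:plan}
For every $\G\subseteq\B$ there are $x\in[0,1]^\B$, zero outside $\G$, and $x'\in[0,\infty)^\B$ such that
\[
\|x\|+\frac{\|x'\|}{\eps}+\sum_{b\in\G}e^{-u_b}\le2H .
\]
\end{lemma}
\begin{proof}
For $u\ge0$ we have
\begin{equation}\label{eq:conj}
e^{-u}=\max_{0\le t\le1}\big(h(t)-tu\big).
\end{equation}
So the left side in the lemma is the maximum of
\[
\sum_{b\in\G}h(z_b)+\sum_{a\in\G}x_a\big(1-y(a)\big)+\sum_{a\in\B}x'_a\big(1/\eps-y(a)\big)
\]
over the compact convex set of all $z\ge0$ with $z_b\le1$ on $\G$ and $z_b=0$ elsewhere. This expression is continuous and concave in $z$, and affine in $(x,x')$. By the minimax theorem, the minimum of the left side, which is attained by coercivity, equals
\[
\sum_{b\in\G}\big(h(z_b)-(y(b)-1)_+\big)
\]
for some such $z$ that satisfies $y(a)\le1/\eps$ for all $a$. As $h\le1$, the terms with $y(b)>2$ are negative. Delete the weights of these actions and halve all other weights. The result is an $\eps$-weighting. Since $h(z_b)\le2h(z_b/2)$, the minimum is at most $2H$.
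\end{proof}

At most $2eH$ actions of $\G$ have $u_b<1$. Raise $x_b$ to $1$ for each of them. With $k=\lceil8H\rceil$, we obtain a pair, called a \emph{plan} for $\G$, such that
\begin{equation}\label{eq:plan}
x_b\le1,\ \ u_b\ge1\quad(b\in\G),\qquad \|x\|\le k,\qquad \|x'\|\le\eps k,\qquad \sum_{b\in\G}e^{-u_b}\le k .
\end{equation}

Given a plan and an integer $m$, the procedure $\textsc{Estimate}(m)$ plays each action $a$ an independent Poisson number of times with mean $m(x_a+x'_a)$. If $m<16\log d$, it also plays each of $\tau$ actions that cover the arms $\lceil8\log d\rceil$ times. Let $n_b$ be the least number of observations that an arm of $b$ receives during this call. For $j\le n_b$, the procedure evaluates $f_b$ on the $j$th observations of the arms of $b$. It returns the average $\hat\mu(b)$ of these values, or $0$ if $n_b=0$.

Algorithm~\ref{alg} calls this procedure twice per phase. It stops whenever the horizon is reached.

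\begin{algorithm}[ht]
\caption{PLAN-AND-PRUNE}\label{alg}
\begin{algorithmic}[1]
\REQUIRE action set $\B$, reward functions $f$, accuracy $\eps$.
\STATE Set $\G_0=\B$ and $R=\lceil\log_2(1/\eps)\rceil$.
\FOR{$r=0,\dots,R$}
\STATE Set $m_r=4^r$, $\sigma_r=4/\sqrt{m_r}$ and $\gamma_r=\sigma_r\sqrt{R-r+1}$. Compute a plan for $\G_r$.
\STATE Call $\textsc{Estimate}(m_r)$. Let $\mathcal S_r$ hold the $\min\{k,|\G_r|\}$ actions of $\G_r$ with the highest estimates.
\STATE Run MOSS on $\mathcal S_r$ for $km_r$ rounds. Let $\hat b_r$ be the action of a uniformly random one of these rounds.
\STATE Call $\textsc{Estimate}(m_r)$ afresh. Set $\G_{r+1}=\{b\in\G_r:\hat\mu(b)\ge\hat\mu(\hat b_r)-2\gamma_r\}$.
\ENDFOR
\STATE Play $\hat b_R$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\subsection{Regret upper bound}
\begin{lemma}[\cite{AB}]\label{lem:moss}
On a stochastic bandit with at most $k$ actions, rewards in $[0,1]$ and horizon $t\ge k$, the algorithm MOSS has regret at most $49\sqrt{kt}$.
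\end{lemma}

\begin{lemma}\label{lem:err}
Run $\textsc{Estimate}(m)$ with a plan for $\G$. Put $\sigma=4/\sqrt m$ and $\eta_b=\hat\mu(b)-\mu(b)$. For $b\in\G$, $t>0$ and either sign,
\[
\Prob\{\pm\eta_b>t\}\le2e^{-u_bt^2/\sigma^2}.
\]
Consequently $\E(-\eta_b)_+\le2\sigma$ and $\E\sum_{b\in\G}(\eta_b-\sigma)_+\le k\sigma$.
\end{lemma}
\begin{proof}
We may assume $t\le1$. If $mu_b<16\log d$, the covering actions are played, and $n_b\ge mu_b/2$ surely. Otherwise the Poisson lower tail and a union bound over the arms of $b$ give
\[
\Prob\{n_b<mu_b/2\}\le de^{-mu_b/8}\le e^{-mu_b/16}.
\]
Given the numbers of plays, the $n_b$ recombined rewards are independent with mean $\mu(b)$. Hoeffding's inequality \cite{Hoe} therefore bounds the probability in the lemma by $e^{-mu_b/16}+e^{-mu_bt^2}\le2e^{-u_bt^2/\sigma^2}$.

Integrating this bound and using $u_b\ge1$ gives $\E(-\eta_b)_+\le\sqrt\pi\,\sigma$ and
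\[
\E(\eta_b-\sigma)_+\le2\sigma\int_1^\infty se^{-u_bs^2}\,ds\le\sigma e^{-u_b}.
\]
Sum over $b$ and apply \eqref{eq:plan}.
\end{proof}

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg} has regret $\Reg_T=O\big(\eps T+H(\eps)/\eps+\tau\log^2(2d)\big)$.
\end{proposition}
\begin{proof}
For the analysis, let all phases run to completion, even beyond round $T$. Let $b_r^*$ be a best action of $\G_r$. Put $\mu_r=\mu(b_r^*)$ and $\Delta_r(b)=\mu_r-\mu(b)$. In the first three steps, we condition on the history before phase $r$.

\medskip\noindent\underline{The action $\hat b_r$.}
Use the errors $\eta$ of Line 4. If $b_r^*\notin\mathcal S_r$, then $|\mathcal S_r|=k$ and $\Delta_r(b)\le\eta_b-\eta_{b_r^*}$ for all $b\in\mathcal S_r$. Averaging over $\mathcal S_r$ gives
\[
\min_{b\in\mathcal S_r}\Delta_r(b)\le\sigma_r+\frac1k\sum_{b\in\G_r}(\eta_b-\sigma_r)_++(-\eta_{b_r^*})_+ .
\]
This also holds if $b_r^*\in\mathcal S_r$. By Lemma~\ref{lem:err}, the right side has expectation at most $4\sigma_r$. Lemma~\ref{lem:moss} adds at most $49/\sqrt{m_r}\le13\sigma_r$, so
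\begin{equation}\label{eq:inc}
\E\,\Delta_r(\hat b_r)\le17\sigma_r .
\end{equation}

\noindent\underline{The loss from pruning.}
From now on use the errors of Line 6, which are independent of $\hat b_r$. If $b_r^*$ is removed, then $\eta_{b_r^*}<-\gamma_r$ or $\eta_{\hat b_r}>\gamma_r$. Given $\hat b_r$, this has probability at most $4e^{-(R-r+1)}$. Since $\hat b_r$ is never removed,
\begin{equation}\label{eq:loss}
\E(\mu_r-\mu_{r+1})\le68\,\sigma_re^{-(R-r+1)}\le68\,\sigma_R(2/e)^{R-r}.
\end{equation}

\noindent\underline{The cost of the next plan.}
Every $b\in\G_{r+1}$ satisfies
\[
\Delta_{r+1}(b)\le\Delta_r(b)\le\Delta_r(\hat b_r)+2\gamma_r+(-\eta_{\hat b_r})_++\sigma_r+(\eta_b-\sigma_r)_+ .
\]
Let $(x,x')$ be the plan for $\G_{r+1}$. Multiply by $x_b$ and sum over $b$. Use $\|x\|\le k$ for the first four terms and $x_b\le1$ for the last. The resulting bound does not involve $x$, so Lemma~\ref{lem:err} and \eqref{eq:inc} give
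\begin{equation}\label{eq:cheap}
\E\sum_bx_b\Delta_{r+1}(b)\le k(21\sigma_r+2\gamma_r)\le23k\gamma_r .
\end{equation}

\noindent\underline{Summing up.}
Write the regret of a play $b$ in phase $r$ as $(\mu_0-\mu_r)+\Delta_r(b)$, and treat Line 8 in the same way with $r=R$. Since $\sigma_R\le4\eps$, \eqref{eq:loss} shows that the first terms contribute at most $T\,\E(\mu_0-\mu_R)=O(\eps T)$. The second terms contribute as follows.
\begin{itemize}
\item Line 8 costs $O(\eps T)$, and MOSS costs at most $17km_r\sigma_r$ in phase $r$, by \eqref{eq:inc}.
\item Plays due to $x$ cost at most $2k$ in phase $0$, and at most $46km_r\gamma_{r-1}$ in phase $r\ge1$, by \eqref{eq:cheap}.
\item Plays due to $x'$ cost at most $2\eps km_r$ in phase $r$.
\item The covering actions are used in $O(\log(2d))$ phases, at a total cost of $O(\tau\log^2(2d))$.
\end{itemize}
Finally, $2^R\le2/\eps$ implies $k\sum_{r\le R}\big(2^r\sqrt{R-r+2}+\eps4^r\big)=O(H/\eps)$.
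\end{proof}

\subsection{Regret lower bound}
Let $\eps=\eps_T$, $H=H(\eps)$ and $\delta=\eps/100$, so that
\begin{equation}\label{eq:delta}
\delta^2T\le10^{-4}H .
\end{equation}
Fix an optimal $\eps$-weighting $z$, and let $\G=\{b:z_b>0\}$. Give action $a$ the price $c_a=1$ if $a\in\G$ and $c_a=1/\eps$ otherwise. Thus $y(a)\le c_a$.

\paragraph{The instances.}
We will choose weights $0\le z'_{b,i}\le z_{b,i}$. Let $\G'=\{b:z'_b>0\}$. For $b\in\G'$ put $w_{b,i}=z'_{b,i}/z'_b$ and $w_b(a)=\sum_{i\in a\cap b}w_{b,i}\le1$. Then
\begin{equation}\label{eq:load}
\sum_{b\in\G'}z'_b\,w_b(a)\le y(a)\le c_a\qquad(a\in\B).
\end{equation}
The outcome of arm $i$ is a vector of independent Gaussians $Z_{b,i}$ of variance one, with one entry for each $b\in\G'$ such that $w_{b,i}>0$. We encode this vector by a Borel injection into a subinterval of $[0,1]$ reserved for arm $i$. The outcomes then identify the arms, so for slates a single reward function suffices.

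An action $b\in\G'$ pays $\I\{\sum_i\sqrt{w_{b,i}}\,Z_{b,i}>0\}$, and all other actions pay $0$. Under $\Prob_0$ all the Gaussians are centered. Under $\Prob_b$, for $b\in\G'$, each $Z_{b,i}$ has mean $\delta\sqrt{w_{b,i}}$ and the others are centered. So under $\Prob_b$, action $b$ has mean at least $1/2+\delta/3$, and the other actions of $\G'$ have mean $1/2$.

Fix an algorithm. Stop its run just before its number of plays outside $\G$ would exceed $\eps T$, if this happens. Let $T_a$ be the number of plays of $a$ in the stopped run. Then
\begin{equation}\label{eq:budget}
\sum_ac_aT_a\le2T .
\end{equation}
Given thresholds $t_b>0$, define
\[
I_b=\delta^2\sum_aT_a\,w_b(a),\qquad E_b=\{I_b>t_b\}\cup\{T_b>T/2\}\qquad(b\in\G').
\]

\begin{lemma}\label{lem:change}
The run under $\Prob_0$ can be realized jointly with mutually independent variables $\Lambda_b\ge0$, $b\in\G'$, such that
\[
\E_0\Lambda_b=1,\qquad\E_0\Lambda_b^2=e^{t_b},\qquad\Prob_b(E_b)=\E_0\big[\Lambda_b\,\I\{E_b\}\big].
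\]
Moreover, if $\Prob_b(E_b)\le1/2$, then the regret under $\Prob_b$ is at least $\delta T/12$.
\end{lemma}
\begin{proof}
Give each $b\in\G'$ an independent Brownian motion $W_b$ and a clock that starts at zero. The motion $W_b$ has drift one under $\Prob_b$ and no drift otherwise. Whenever an arm $i$ with $w_{b,i}>0$ is observed, advance the clock of $b$ by $\delta^2w_{b,i}$. Report as $Z_{b,i}$ the corresponding increment of $W_b$, divided by $\delta\sqrt{w_{b,i}}$. The clocks take finitely many values and each increment is independent of the past, so the observations have the required law. The final reading of the clock of $b$ is $I_b$.

The event $E_b$ is determined by $W_b$ on $[0,t_b]$, the other motions, and the algorithm's own randomness. Indeed, these data allow us to simulate the stopped run until it ends or selects a play that takes the clock of $b$ beyond $t_b$. In the latter case $E_b$ holds. The Cameron--Martin formula now gives the three identities with $\Lambda_b=\exp(W_b(t_b)-t_b/2)$.

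Suppose that $E_b$ fails. If the run was stopped early, more than $\eps T$ plays have gap at least $1/2$. If not, at least $T/2$ plays have gap at least $\delta/3$. In both cases the gaps sum to at least $\delta T/6$.
\end{proof}

The difficulty is that the algorithm can adapt. If $\B$ is rich, it may find actions that observe just those candidates that currently look promising. We show that such richness affects only a small part of the weight, because otherwise $H$ would be larger. In the next lemma, $U_i$ measures how rich $\B$ is around arm $i$.

\begin{lemma}\label{lem:crowd}
There are numbers $U_i\ge0$ such that, with $v_a=\min_{i\in a}U_i$,
\[
\sum_iy_iU_i\le4H\qquad\text{and}\qquad\sum_{a\in\B}e^{-c_av_a}\le4H .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:plan} to $\G$, with resulting quantities $N_i,u_a$, and to $\B$, with resulting quantities $\bar N_i,\bar u_a$. Put $U_i=N_i+\eps\bar N_i$. For the first pair,
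\[
\sum_iy_iN_i=\sum_a(x_a+x'_a)\,y(a)\le\|x\|+\|x'\|/\eps\le2H .
\]
For the second, $y(a)\le1/\eps$ gives $\eps\sum_iy_i\bar N_i\le2H$ in the same way. This proves the first inequality. For the other, note that $c_av_a\ge u_a$ if $a\in\G$, and $c_av_a\ge\bar u_a$ if $a\notin\G$.
\end{proof}

\begin{proposition}\label{prop:lower}
For every $\B$ and $T$, we have $\Reg_T^*(\B)=\Omega(T\eps_T)$.
\end{proposition}
\begin{proof}
If $H\le1000$, then $T\eps\le\sqrt{1000\,T}$. Let one action pay a bit carried by one of its arms, with mean $1/2\pm1/(4\sqrt T)$, and let all other actions pay $1/2$. The usual two-point argument gives regret $\Omega(\sqrt T)$.

Now let $H>1000$. By Lemma~\ref{lem:change}, it suffices to find $z'$, thresholds $t_b$ and a probability vector $\nu$ on $\G'$ such that $\sum_b\nu_b\Prob_b(E_b)\le1/2$ for every algorithm. Put $\|z\|=\sum_bz_b$.

\medskip\noindent\underline{Case 1: $\|z\|\ge H/56$.}
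Take $z'=z$, $t_b=1$ and $\nu_b=z_b/\|z\|$. At most one action has $T_b>T/2$, and $z_b\le1$. By \eqref{eq:delta}--\eqref{eq:budget}, every run satisfies
\[
\sum_b\nu_b\I\{E_b\}\le\frac{\sum_bz_bI_b+1}{\|z\|}\le\frac{56\,(2\delta^2T+1)}{H}<0.07 .
\]
By Lemma~\ref{lem:change} and the Cauchy--Schwarz inequality, $\sum_b\nu_b\Prob_b(E_b)\le\sqrt{0.07e}<1/2$.

\medskip\noindent\underline{Case 2: $\|z\|<H/56$.}
For $b\in\G$ put $\ell_b=\log(e/z_b)$, so that $H=\sum_bz_b\ell_b$. The actions with $\ell_b>28$ contribute at least $H/2$ to this sum. For these actions,
\begin{equation}\label{eq:ell}
e^{-\ell_b/4}\le e^{-7}\qquad\text{and}\qquad\ell_b\,e^{-\ell_b/4}\le1/16 .
\end{equation}
Set $z'_{b,i}=z_{b,i}$ if $\ell_b>28$ and $U_i\le e^{\ell_b/4}$, and $z'_{b,i}=0$ otherwise. By \eqref{eq:ell}, a deleted pair with $\ell_b>28$ has $\ell_b\le U_i/16$. Hence Lemma~\ref{lem:crowd} gives
\[
H':=\sum_bz'_b\ell_b\ge\frac H2-\frac1{16}\sum_iy_iU_i\ge\frac H4 .
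\]
Take $\nu_b=z'_b\ell_b/H'$ and $t_b=\ell_b/4$, and define
\[
\xi_b=z'_b\,\ell_b\,\Lambda_b\,\I\{\Lambda_b\le e^{\ell_b/2}\}.
\]
These variables are independent under $\Prob_0$. Since $z'_b\le e^{1-\ell_b}$, \eqref{eq:ell} gives $\xi_b\le e^{-\ell_b/4}$. The truncation loses little, because
\[
\E_0\big[\Lambda_b\,\I\{\Lambda_b>e^{\ell_b/2}\}\big]\le e^{t_b-\ell_b/2}\le e^{-7}.
\]
As at most one action has $T_b>T/2$, we get
\begin{equation}\label{eq:reduce}
\sum_b\nu_b\Prob_b(E_b)\le e^{-7}+\frac4H\Big(e^{-7}+\E_0\sum_b\xi_b\,\I\{I_b>t_b\}\Big).
\end{equation}

We bound the last sum simultaneously for all possible runs. For $a\in\B$ and $s\ge0$ let
\[
\Gamma_a(s)=\sum_{b\in\G'}\xi_b\min\{1,\ s\,w_b(a)/\ell_b\}.
\]
With $s_a=4\delta^2T_a$, we have $I_b/t_b=\sum_as_aw_b(a)/\ell_b$. Since $\min\{1,\cdot\}$ is subadditive,
\begin{equation}\label{eq:subadd}
\sum_b\xi_b\,\I\{I_b>t_b\}\le\sum_a\Gamma_a(s_a).
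\end{equation}

Fix $a$ and a deterministic $s$. By \eqref{eq:load}, $\E_0\Gamma_a(s)\le sc_a$. If $w_b(a)>0$, then $z'_{b,i}>0$ for some $i\in a$, and so $e^{\ell_b/4}\ge U_i\ge v_a$. Thus each summand of $\Gamma_a(s)$ lies in $[0,1/\theta_a]$, where $\theta_a=\max\{v_a,e^7\}$. Independence and the inequality $e^t\le1+2t$ on $[0,1]$ give $\E_0e^{\theta_a\Gamma_a(s)}\le e^{2\theta_asc_a}$. Using $t_+\le e^{\theta_at}/\theta_a$, we obtain
\[
\E_0\big(\Gamma_a(s)-4sc_a\big)_+\le e^{-7}e^{-2\theta_asc_a}.
\]
Let $X=\sum_{a\in\B}\sum_{s=1}^\infty(\Gamma_a(s)-4sc_a)_+$. By Lemma~\ref{lem:crowd},
\[
\E_0X\le e^{-7}\sum_ae^{-\theta_ac_a}\le4e^{-7}H .
\]
For $s\le1$ we have $\Gamma_a(s)=s\Gamma_a(1)$. For $s>1$ we have $\Gamma_a(s)\le\Gamma_a(\lceil s\rceil)$ and $\lceil s\rceil\le2s$. So, by \eqref{eq:budget}, every run satisfies
\[
\sum_a\Gamma_a(s_a)\le8\sum_as_ac_a+X\le64\,\delta^2T+X .
\]
Combining this with \eqref{eq:delta}, \eqref{eq:reduce} and \eqref{eq:subadd} yields
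\[
\sum_b\nu_b\Prob_b(E_b)\le21e^{-7}+256\cdot10^{-4}<1/2 .\qedhere
\]
\end{proof}

The two propositions give the main result.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every action set $\B$ and every $T\ge1$,
\[
c\,T\eps_T\ \le\ \Reg_T^*(\B)\ \le\ C\,\big(T\eps_T+\tau\log^2(2d)\big).
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. If $T\ge H(1)$, apply Proposition~\ref{prop:upper} with $\eps=\eps_T$. Otherwise $\Reg_T^*\le T=T\eps_T$.
\end{proof}

The additive term can matter only when the regret is nearly linear. To see this, take any $y\ge0$ with $y(a)\le1$ for all $a$, and assign each $y_i$ to one action containing $i$. This is a $1$-weighting, and $h(t)\ge t$ on $[0,1]$. By linear programming duality, $H(1)$ is therefore at least the fractional covering number of $\B$. The integral covering number $\tau$ is at most $1+\log d$ times the fractional one \cite{Lov}. As $T\eps_T\ge H(1)/\eps_T$ for $T\ge H(1)$, it follows that
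\[
\Reg_T^*(\B)\asymp T\eps_T\qquad\text{whenever }\ \eps_T\le\log^{-3}(2d).
\]
Also, $H$ is constant on $(0,1/d]$ because $y_i\le1$. So for every action set the rate is eventually $\sqrt{H(1/d)\,T}$.

\section{Application to slate bandits}\label{sec:slates}
\subsection{Explicit rates}
Let the slots have sizes $K_1\ge\dots\ge K_M\ge2$. Define
\[
L=1+\sum_{s=2}^M\log K_s,\qquad q=\min\{M,\lfloor1/\eps\rfloor\},\qquad S(\eps)=\sum_{s=1}^{q}K_s .
\]

\begin{proposition}\label{prop:H}
For slates, $LS(\eps)/8\le H(\eps)\le2LS(\eps)$.
\end{proposition}
\begin{proof}
Take an $\eps$-weighting, and let $\bar y_s\le1$ be the largest $y_i$ in slot $s$. The maximizing arms form a slate, so $\sum_s\bar y_s\le1/\eps$. As the sizes are sorted,
\[
\sum_bz_b=\sum_iy_i\le\sum_sK_s\bar y_s\le2S(\eps).
\]
Apply \eqref{eq:conj} with $u=L-1=\log(|\B|/K_1)$. This gives $\sum_bh(z_b)\le2(L-1)S(\eps)+K_1\le2LS(\eps)$.

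For the lower bound, choose a default arm in every odd slot. Mark all other arms of the odd slots $s\le q$. At least $S(\eps)/4$ arms are marked. Let $A$ be the product of the sizes of the even slots, so that $1+\log A\ge L/2$. For each marked arm $i$, there are $A$ slates $b$ that contain $i$ and the defaults of all other odd slots. Give each of them $z_{b,i}=1/A$. Then $y(a)$ is the number of marked arms in $a$, so $z$ is an $\eps$-weighting. Each marked arm contributes $Ah(1/A)=1+\log A$.
\end{proof}

\begin{corollary}\label{cor:slates}
For all slot sizes and all $T\ge1$,
\[
\Reg_T^*\asymp\min\Big\{T,\ \inf_{0<\eps\le1}\big(\eps T+LS(\eps)/\eps\big)\Big\}.
\]
In particular, for $M\ge2$ slots of size $K\ge2$,
\begin{equation}\label{eq:rate}
\Reg_T^*\asymp\min\Big\{T,\ (MK\log K)^{1/3}\,T^{2/3},\ M\sqrt{KT\log K}\Big\}.
\end{equation}
\end{corollary}
\begin{proof}
Here $\tau=K_1$ and $d=M$, so $\tau\log^2(2d)=O(K_1L)=O(H(1))$. If $T\ge H(1)$, then $H(1)\le T\eps_T$. Otherwise $T\eps_T=T$. Hence Theorem~\ref{thm:main} gives $\Reg_T^*\asymp T\eps_T$ in both cases. Now use \eqref{eq:var} and Proposition~\ref{prop:H}. For equal sizes, $L\asymp M\log K$ and $S(\eps)\asymp K\min\{M,1/\eps\}$.
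\end{proof}

We compare \eqref{eq:rate} with earlier bounds. With $N$ samples per arm, ETC-SLATE has regret at most $KN+T\sqrt{M\log K/(2N)}$, by the sub-Gaussian maximal inequality. The best $N$ gives the middle term of \eqref{eq:rate}. Thus the exponent $2/3$ of \cite{RAZK} cannot be improved for $MK\log K\le T\le M^4K\log K$, and it drops to $1/2$ afterwards. Monotone rewards allow regret $\widetilde O(\sqrt{MKT})$ \cite{HG,ZN}. So at long horizons, arbitrary rewards cost an extra factor $\sqrt M$, up to logarithms.

\begin{example}
Fix $0\le\beta<1$ and let $K_s=\lceil2(M/s)^\beta\rceil$. With constants depending on $\beta$, we have $L\asymp M$, and $S(\eps)\asymp M^\beta\eps^{\beta-1}$ for $\eps\ge1/M$. For $M^{1+\beta}\le T\le M^4$, the minimax regret is therefore of order
\[
M^{(1+\beta)/(3-\beta)}\,T^{(2-\beta)/(3-\beta)}.
\]
The exponent of $T$ ranges over $(1/2,2/3]$.
\end{example}

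\subsection{Hard instances with few outcomes}
Proposition~\ref{prop:lower} stores long vectors in a single outcome. For equal slots this is not needed.

\begin{proposition}\label{prop:small}
The lower bound in \eqref{eq:rate} holds even if each arm takes at most $2(M\log_2K)^2$ values.
\end{proposition}
\begin{proof}
Let $p=\lceil M/2\rceil\lfloor\log_2K\rfloor$ and $G=\lfloor M/2\rfloor(K-1)$. If $G<32$, then $M$ and $K$ are bounded, and the two-armed bound $\Omega(\sqrt T)$ suffices. Assume $G\ge32$, and put
\[
\delta=\min\Big\{\frac1{32},\ \Big(\frac{Gp}{256\,T}\Big)^{1/2},\ \Big(\frac{(K-1)p}{256\,T}\Big)^{1/3}\Big\},\qquad N=\min\Big\{\frac T2,\ \frac p{16\delta^2}\Big\}.
\]
In each of the first $\lceil M/2\rceil$ slots, every arm outputs a fixed string of $\lfloor\log_2K\rfloor$ signs, and all strings occur. A slate thus selects a vector $v\in\{\pm1\}^p$. In each remaining slot, one arm outputs a blank. The other $G$ arms output a triple $(j,j',\zeta)$, which under $\Prob_0$ is uniform on $\{1,\dots,p\}^2\times\{\pm1\}$. The reward is $(1+\zeta v_jv_{j'})/2$ if the slate shows exactly one triple, and $0$ otherwise.

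Pick one of the $G$ arms, $g$, and a vector $v^*$, both uniformly at random. Give the outcome of $g$ the density $1+2\delta\zeta v_j^*v_{j'}^*$. The best mean is then $1/2+\delta$, and slates without $g$ have mean at most $1/2$. Consider the likelihood ratio of the first $\lfloor N\rfloor$ observations of $g$, averaged over $v^*$. For independent uniform $v,v'$, its second moment under $\Prob_0$ is
\[
\E\big(1+4\delta^2\langle v,v'\rangle^2/p^2\big)^{\lfloor N\rfloor}\le\E\,e^{\langle v,v'\rangle^2/(4p)}\le\sqrt2 .
\]

Stop the run just before the number of plays with two or more triples would exceed $\delta T$. Let $E_g$ be the event that the stopped run uses $g$ more than $N$ times. It depends on the outcomes of $g$ only through the first $\lfloor N\rfloor$ observations. By the choice of $\delta$, every run satisfies
\[
\sum_g\I\{E_g\}\le\big(T+\lfloor M/2\rfloor\delta T\big)/N\le G/8 .
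\]
By Cauchy--Schwarz, $E_g$ holds for the chosen arm with probability at most $(\sqrt2/8)^{1/2}<1/2$. If it fails, the gaps of the played slates sum to at least $\delta T/2$. The regret is thus at least $\delta T/4$, which has the order \eqref{eq:rate}.
\end{proof}

\subsection{An oracle-efficient algorithm}
Algorithm~\ref{alg} enumerates the actions. For slates with a single reward function $f$, this can be avoided. An \emph{$\alpha$-oracle}, with $0<\alpha\le1$, receives a finitely supported distribution for each arm. It returns a slate whose mean under these distributions is at least $\alpha$ times the best, together with that mean. The same oracle can optimize over the slates that contain a given arm $i$: give all arms in the slot of $i$ the distribution of $i$, and substitute $i$ in the answer.

\begin{proposition}\label{prop:oracle}
Let $\bar L=\log|\B|$ and $\eps\in(0,1]$. There is an algorithm that makes $O(n^2\log(2\bar L/\eps))$ calls to an $\alpha$-oracle and satisfies
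\[
\E\sum_{t=1}^T\big(\alpha\mu^*-\mu(b_t)\big)=O\big(\eps T+\bar LS(\eps)/\eps\big).
\]
If $K_1=K_2$, then $\bar L\le2L$, so the best $\eps$ gives the rate of Corollary~\ref{cor:slates}.
\end{proposition}
\begin{proof}
Let $J\ge0$ be minimal with $4^J\ge\bar L/\eps^2$. For $0\le j\le J$ put $n_j=4^{J-j}$ and $\gamma_j=2\sqrt{\bar L(j+1)/n_j}$. First observe every arm once, in $K_1$ rounds. If $q<M$, also observe each arm of the slots $s>q$ another $n_0$ times, treating these slots in parallel. This takes $K_{q+1}n_0\le2\eps S(\eps)n_0=O(\bar LS(\eps)/\eps)$ rounds.

From then on, the level $j(i)$ of arm $i$ is the least $j$ for which $i$ has at least $n_j$ observations. Estimate $D_i$ by the empirical distribution of its first $n_{j(i)}$ observations, and let $\hat\mu$ denote means under the product of these estimates. For each arm $i$, obtain a slate $b^i\ni i$ from the oracle. Play the slate $b^i$ with the largest $\hat\mu(b^i)+\gamma_{j(i)}$. Recompute only when a level changes, which happens at most $nJ$ times.

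Fix a slate $b$ and levels of its arms, with maximum $j$. Permute the stored observations of each arm at random, and average $f$ over the first $n_j$ recombined samples. This is an average of $n_j$ independent rewards, and its conditional expectation given the data is $\hat\mu(b)$. By Jensen's inequality and Hoeffding's lemma, as in \cite{Hoe},
\[
\Prob\{|\hat\mu(b)-\mu(b)|>t\}\le2e^{-2n_jt^2}.
\]
There are at most $|\B|(j+1)^M\le e^{\bar L(j+1)}$ choices of a slate and levels with maximum $j$. Let $X$ be the largest value of $(|\hat\mu(b)-\mu(b)|-\gamma_j)_+$ over all these choices and all $j$. Integrating the tail gives
\[
\E X\le\sum_j2n_j^{-1/2}e^{-7\bar L(j+1)}=O(\eps).
\]

In round $t$, let $i$ be an arm of highest level in an optimal slate, and let $j_t$ be the highest level in $b_t$. Since $\gamma_j$ increases with $j$,
\[
\alpha\mu^*\le\hat\mu(b^i)+\gamma_{j(i)}+X\le\hat\mu(b_t)+\gamma_{j_t}+X\le\mu(b_t)+2\gamma_{j_t}+2X .
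\]
Only the $S(\eps)$ arms of the first $q$ slots can have a positive level. So for $j\ge1$, at most $S(\eps)n_{j-1}$ rounds have $j_t=j$. The claim follows from $\gamma_0\le2\eps$ and $\sum_{j\ge1}n_{j-1}\gamma_j=O(\bar L/\eps)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For independent arms and arbitrary known rewards, the exploration entropy of the action set determines the minimax regret. For slates this settles the question of \cite{RAZK} up to universal constants, for all slot sizes and horizons.

Several questions remain. Our rates are worst-case over the reward function, and a particular reward can be easier. For general action sets we do not give an efficient algorithm, and the rounding term leaves the exact order open when the regret is within a factor $\log^3(2d)$ of $T$. Finally, independence cannot simply be dropped. If the reward is the parity of uniform bits, one can bias the parity of a single slate without changing the law of any other slate, as in \cite{SJR}. This leaves a bandit with $K^M$ unrelated actions. An analogue of $H$ for dependent arms would therefore have to take the reward function or the form of the dependence into account.

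\end{document}
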